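# A Dimension-Free Rate of the Projection and Contraction Method for Gaussian Variational Inequalities below the Statistical Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liao and Wang observed that their self-adaptive projection and contraction method needs about the same number of iterations in every dimension on random linear variational inequalities with matrix $H=A^TA$, although the condition number of $H$ grows like $n^2$. In this paper, we prove a general form of this observation for Gaussian $A$. Let $A$ be square, and let the feasible set be any closed convex subset of a self-dual cone, chosen together with the constant term independently of $A$. With probability exponentially close to one, the normalized problem has a global error bound with an absolute constant, and the method converges linearly at a rate independent of the dimension and of the set. The same holds for an $m\times n$ matrix, with constants depending on $\eta$ and a bound on $n/m$, if the set lies in a convex cone of statistical dimension at most $(1-\eta)m$. These results follow from a local error bound for the sum of $H$ and an arbitrary fixed maximal monotone operator, valid when the Rayleigh quotient of $H$ at the solution is bounded below.

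**Keywords**—Linear variational inequalities, Projection and contraction method, Error bound, Random matrices.

## 1. INTRODUCTION

Given a nonempty closed convex set $\Omega\subset\mathbb R^n$, a symmetric positive semidefinite matrix $H$ and a vector $c$, we consider the problem

$$\mathrm{LVI}(\Omega,H,c)\qquad x^*\in\Omega,\quad (x-x^*)^T(Hx^*+c)\ge0,\quad\forall x\in\Omega.\tag{1}$$

For each $\beta>0$, its solutions are the zeros of $e(x,\beta)=x-P_\Omega[x-\beta(Hx+c)]$. With $e^k=e(x^k,\beta_k)$, $G_k=I+\beta_kH$ and $\gamma\in(0,2)$, the projection and contraction (PC) method of He [1] takes the step

$$x^{k+1}=x^k-\gamma\alpha_ke^k,\qquad \alpha_k=\|e^k\|^2/\|e^k\|_{G_k}^2.\tag{2}$$

It is known [1,2] that every solution $x^*$ satisfies

$$\|x^{k+1}-x^*\|_{G_k}^2\le\|x^k-x^*\|_{G_k}^2-\gamma(2-\gamma)\alpha_k\|e^k\|^2.\tag{3}$$

Liao and Wang [2] proposed to adjust $\beta_k$ by balancing $\|\beta_kHe^k\|$ against $\|e^k\|$. They tested the method on problems of the Harker–Pang type [3], in which $H=A^TA$ and $A$ is a random square matrix. For $n$ from 100 to 1000, the number of iterations stayed between 255 and 359. This is surprising, since the condition number of such a matrix is of order $n^2$ [4].

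The available theory does not give a dimension-free rate for (1) over a general set. For polyhedral $\Omega$, linear convergence follows from error bounds [5,6], whose constants depend on the data and on the faces of $\Omega$. For compact semialgebraic convex sets, quadratic growth holds for generic linear objectives [7], but without an estimate of the constant. For constrained least squares with random designs, fast linear rates are known up to the statistical error [8,9], rather than all the way to the solution. Stability at the exact solution is known for the Lasso [10,11], where the proofs count the possible supports.

In this paper, we show that no structure of $\Omega$ is needed beyond its being contained in a cone that is not too wide. The width of a closed convex cone $\mathcal C$ is measured by its statistical dimension $\delta(\mathcal C)=\mathbb E\|P_{\mathcal C}[z]\|^2$, where $z$ is standard Gaussian. It equals $n/2$ for the nonnegative orthant, the semidefinite cone and every other self-dual cone [12].

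We assume throughout that $A$ is an $m\times n$ matrix with independent $N(0,1/m)$ entries, $m,n\ge2$, $H=A^TA$, and $n\le\Lambda m$ for a constant $\Lambda\ge1$. We study the inclusion

$$0\in Hx^*+T(x^*),\tag{4}$$

where $T$ is an arbitrary maximal monotone operator that does not depend on $A$. Problem (1) is the case $T=c+N_\Omega$, where $N_\Omega$ is the normal cone. The following statements hold with probability exponentially close to one.

- If the Rayleigh quotient of $H$ at a nonzero solution is bounded below, then (4) has a dimension-free error bound on a ball of radius proportional to $\|x^*\|$ (Theorem 1).
- If, in addition, $T$ is a subdifferential, then the objective satisfies an explicit growth inequality on such a ball, with an asymptotically best possible constant (Theorem 2).
- If the domain of $T$ lies in a cone with $\delta(\mathcal C)\le(1-\eta)m$, then the error bound is global. For (1), a slight variant of the self-adaptive method then reaches relative accuracy $\epsilon$ in $O(1+|\log\beta_0|+\log(1/\epsilon))$ iterations, uniformly in $n$, $\Omega$ and $c$ (Theorem 3).

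The proofs use Gordon's comparison inequality [13] and the auxiliary problem of the convex Gaussian min–max method [14,15]. That method describes a solution up to an error that is small compared with its norm, whereas an error bound concerns arbitrarily small distances. Two steps close this gap. First, an exact change of variables shows that exponentially unlikely events for the auxiliary problem are also exponentially unlikely for the true solution. Second, a maximal inequality along a Gaussian rotation controls all distances at once.

Some ideas are borrowed. Conditioning on a critical point before a Gaussian comparison is done in [16] for a different model. The rotation is the one used by Maurey and Pisier to prove Gaussian concentration. Estimate (17) below is related to the concentration of intrinsic volumes [12] and to the degrees-of-freedom formulas in [17].

Section 2 states the method and derives its rate from an error bound. Section 3 studies the auxiliary problem. The three theorems are proved in Section 4, and Section 5 contains concluding remarks.

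We write $\|u\|_G=(u^TGu)^{1/2}$ and $s_+=\max\{s,0\}$. An event holds *with high probability* (w.h.p.) if its probability is at least $1-C\exp(-m/C)$. Here $C$ depends only on $\Lambda$ and the other scalar constants named in the statement, and never on $T$, $m$ or $n$. The letter $K$ denotes constants that depend only on $\Lambda$, as do the constants in $O(\cdot)$ within proofs. We put $L=(2+\sqrt\Lambda)^2$ and recall that $\|H\|\le L$ w.h.p. Standard facts on monotone operators are taken from [18].

## 2. THE METHOD AND A SUFFICIENT CONDITION

We use the following form of the method of [2].

**A Self-Adaptive Projection and Contraction Method**

STEP 0. Choose $\gamma\in(0,2)$, $x^0\in\mathbb R^n$, $\beta_0>0$ and a nonnegative integer $k_{\max}\ge\log_2(1/\beta_0)$. Set $k:=0$.

STEP 1. If $e^k=0$, stop.

STEP 2. Compute $x^{k+1}$ by (2).

STEP 3. Put

$$\beta_{k+1}=\begin{cases}2\beta_k,&\text{if }4\|\beta_kHe^k\|\le\|e^k\|\text{ and fewer than }k_{\max}\text{ increases have been made},\\ \beta_k/2,&\text{if }\|\beta_kHe^k\|>4\|e^k\|,\\ \beta_k,&\text{otherwise}.\end{cases}\tag{5}$$

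Increase $k$ by one and return to Step 1.

REMARK 1. In the experiments of [2], the parameter is frozen after iteration $k_{\max}$, while (5) limits only the number of increases. The general scheme of [2] allows any sequence with

$$\frac{\beta_k}{1+\tau_k}\le\beta_{k+1}\le(1+\tau_k)\beta_k,\qquad\tau_k\ge0,\qquad C_p=\prod_k(1+\tau_k)<\infty.\tag{6}$$

The next lemma covers both.

**LEMMA 1.** *Suppose that $\|H\|\le L$ and that a solution $x^*$ of (1) satisfies*

$$\|x-x^*\|\le C_0\|Hx+c+\nu\|,\qquad\forall x\in\Omega,\ \nu\in N_\Omega(x).\tag{7}$$

*(i) Under (6), $\|x^k-x^*\|^2\le C_p(1+\beta_0L)q^k\|x^0-x^*\|^2$, where $q<1$ depends only on $C_0,L,\gamma,\beta_0,C_p$.*

*(ii) Under (5), for $\epsilon\in(0,1)$ we have $\|x^k-x^*\|\le\epsilon\|x^0-x^*\|$ whenever*

$$k\ge C_1\bigl(1+k_{\max}+|\log\beta_0|+\log(1/\epsilon)\bigr),$$

*where $C_1$ depends only on $C_0,L,\gamma$.*

PROOF. The vector $\nu=e^k/\beta_k-Hx^k-c$ belongs to $N_\Omega(x^k-e^k)$. Hence (7) gives

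$$\|x^k-e^k-x^*\|\le C_0\|e^k/\beta_k-He^k\|.$$

Suppose that $\beta_k\ge\underline\beta$ and $\|\beta_kHe^k\|\le\sigma\|e^k\|$. Then $\alpha_k\ge1/(1+\sigma)$ and

$$\|x^k-x^*\|_{G_k}\le(1+\sigma)\Bigl(1+C_0\sqrt{\underline\beta^{-2}+L\underline\beta^{-1}}\Bigr)\|e^k\|.$$

By (3), the squared $G_k$-distance to $x^*$ is multiplied by at most some $q<1$ depending only on $\sigma,\underline\beta,C_0,L,\gamma$. For (i), take $\underline\beta=\beta_0/C_p$ and $\sigma=C_p\beta_0L$, and use $G_{k+1}\preceq(1+\tau_k)G_k$.

For (ii), note that (5) doubles the parameter as long as $\beta_k\le1/(4L)$, and halves it only if $\beta_k>4/L$. Thus $\beta_k>1/(4L)$ for $k\ge k_{\max}$, and there are at most $k_{\max}+\log_2(\beta_0L)$ halvings. Every other step with $k\ge k_{\max}$ contracts as above, with $\sigma=4$ and $\underline\beta=1/(4L)$. The changes of norm contribute a total factor of at most $2^{k_{\max}}$. Therefore

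$$\|x^k-x^*\|^2\le2^{k_{\max}}(1+\beta_0L)\,q^{\,k-2k_{\max}-\log_2(\beta_0L)}\|x^0-x^*\|^2.\qquad\square$$

It remains to prove (7) with a constant that does not depend on $n$, $\Omega$ or $c$.

## 3. AN AUXILIARY PROBLEM

For $g\in\mathbb R^n$, the function $\psi(x,g)=\frac12(\|x\|-g^Tx)_+^2$ is convex and continuously differentiable in $x$. Let $U$ be the set of all $g$ for which

$$0\in\nabla_x\psi(x,g)+T(x)\tag{8}$$

has a solution with $\|x\|>g^Tx$. For such a solution, put

$$r=\|x\|,\qquad v=x/r,\qquad a=v-g,\qquad\lambda=a^Tx,\qquad\rho=\lambda/r=1-g^Tv.$$

Then $\lambda>0$, and (8) says that $-\lambda a\in T(x)$. We write $u_\perp=u-(v^Tu)v$. Since $a^Tv=\rho$,

$$\rho|v^Tu|\le|a^Tu|+\|a\|\,\|u_\perp\|,\qquad\forall u\in\mathbb R^n.\tag{9}$$

**LEMMA 2.** *(i) The set $U$ is open. On $U$, the solution $x(g)$ of (8) is unique and locally Lipschitz.*

*(ii) Let $x(\cdot)$ be differentiable at $g$, and let $E$ be the derivative of $v(\cdot)$ there. The range of $E$ lies in $v^\perp$, and the restriction $J$ of $E$ to $v^\perp$ satisfies*

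$$\|Jh\|^2\le h^TJh,\qquad\forall h\in v^\perp.\tag{10}$$

*Moreover, $\|Dx(g)\|/r$ is bounded in terms of upper bounds on $\|g\|$ and $1/\rho$.*

*(iii) For each $t>0$, the map $g\mapsto g+tv(g)$ is injective on $U$.*

PROOF. (i) At the given solution, $\nabla_x^2\psi=aa^T+\rho(I-vv^T)$, which is positive definite by (9). Thus $\nabla_x\psi(\cdot,g')$ is smooth and uniformly strongly monotone on a small closed ball around the solution, for all $g'$ near $g$. Add the normal cone of this ball to (8). The resulting operator is maximal and strongly monotone, so it has a unique zero, which is Lipschitz in $g'$. For $g'$ close to $g$, this zero is interior to the ball and solves (8). The solution set of (8) is convex, so there is no other solution.

(ii) The range statement follows from $\|v\|=1$. Put $\dot x=Dx(g)h$. Apply the monotonicity of $T$ to $x(g)$ and $x(g+sh)$, divide by $s^2$ and let $s\to0$. This gives

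$$(a^T\dot x)^2+\rho\|\dot x_\perp\|^2\le r(v^Th)(a^T\dot x)+\rho r\,h^T\dot x.$$

Together with (9), this bounds $\|\dot x\|/r$. For $h\perp v$ it yields (10), because $\dot x_\perp=rEh$.

(iii) Put $g'=g+tv(g)$. At $x(g)$, the convex function $\frac12((1+t)\|x\|-g'^Tx)_+^2$ has gradient $\lambda a$ and a positive definite Hessian. Hence $x(g)$ is the unique zero of the sum of its gradient and $T$. So $g'$ determines $v(g)$, and therefore $g$. $\square$

The following lemma estimates the Jacobians of two changes of variables.

**LEMMA 3.** *Let $J$ be a real matrix of order $n-1$ satisfying (10), and let $t,\rho>0$. Let $Z$ be an $(m-1)\times(n-1)$ matrix with independent $N(0,1/m)$ entries, and put $D=\det(I-J+\rho^{-1}Z^TZJ)$. Then $D\ge0$,*

$$\det(I+tJ)\ge(1+t)^{\operatorname{tr}J},\tag{11}$$

$$\exp(m(1-\rho))\,\rho^{m-1}(\mathbb ED^2)^{1/2}\le3m^{3/2}.\tag{12}$$

PROOF. Condition (10) means that $\|2J-I\|\le1$. Replacing $J$ by $(1-s)J+sI$ and letting $s\downarrow0$, we may assume that $J$ is invertible. Then $J$ and $M=J^{-1}-I$ have positive semidefinite symmetric parts. All principal minors of such matrices are nonnegative. Hence

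$$D=\det J\,\det(M+\rho^{-1}Z^TZ)\ge0,$$

and the polynomial

$$\det(I-J+sJ)=\det J\,\det(M+sI)=\sum_d\pi_ds^d$$

has nonnegative coefficients. Its value and derivative at $s=1$ give $\sum\pi_d=1$ and $\sum d\pi_d=\operatorname{tr}J$. Jensen's inequality with $s=1+t$ proves (11).

Next, expand $\det(M+\rho^{-1}Z^TZ)$ in the minors of $Z^TZ$. A nonprincipal minor has mean zero, as one sees by changing the sign of a column of $Z$. A principal minor of order $d\le m-1$ has mean $m^{-d}(m-1)!/(m-1-d)!$, and larger minors vanish. Thus

$$\exp(m(1-\rho))\rho^{m-1}\,\mathbb ED=\frac{m!\exp(m)}{m^m}\sum_{d\le m-1}\pi_d\,\frac{\exp(-m\rho)(m\rho)^{m-1-d}}{(m-1-d)!}\le3\sqrt m.$$

Here we used Stirling's formula and the fact that the fractions in the sum are Poisson probabilities.

It remains to show that $\mathbb ED^2\le m^2(\mathbb ED)^2$. Let $z_1,\dots,z_{m-1}$ be the rows of $\sqrt mZ$, and put $D_k=\mathbb E[D\mid z_1,\dots,z_k]$. Condition on $z_1,\dots,z_{k-1}$. By the formula for a rank-one update of a determinant,

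$$D_k=s_0+z_k^TSz_k$$

with $S$ symmetric. Since $D\ge0$, we have $s_0\ge0$ and $S\succeq0$. Also $D_{k-1}=s_0+\operatorname{tr}S$.

Fix a unit vector $u$, and let $\zeta=(u^Tz_k,\dots,u^Tz_{m-1})\in\mathbb R^l$, where $l=m-k$. In an orthonormal basis starting with $u$, the vector $\zeta$ enters $Z^TZ$ quadratically in the $(1,1)$ entry, linearly in the rest of the first row and column, and nowhere else. So, with all other coordinates fixed, $D$ is a nonnegative polynomial in $\zeta$ of degree at most two. Such a polynomial $P$ satisfies

$$\mathbb E[(\|\zeta\|^2-l)P(\zeta)]=2\bigl(\mathbb EP(\zeta)-P(0)\bigr)\le2\,\mathbb EP(\zeta).$$

The rows $z_k,\dots,z_{m-1}$ enter $D$ symmetrically. Hence, still conditionally on $z_1,\dots,z_{k-1}$,

$$2l\,u^TSu=\mathbb E[(\|\zeta\|^2-l)D]\le2D_{k-1}.$$

Thus $\|S\|\le D_{k-1}/l$, and the conditional mean of $D_k^2$ is

$$D_{k-1}^2+2\operatorname{tr}S^2\le(1+2/l)D_{k-1}^2.$$

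Finally, $\prod_{l=1}^{m-1}(1+2/l)=m(m+1)/2\le m^2$. $\square$

We now relate (8) to (4). Given a solution $x^*$ of (4) with $Ax^*\ne0$, define

$$y=\frac{Ax^*}{\|Ax^*\|},\qquad g=\frac{x^*}{\|x^*\|}-A^Ty,\qquad B=(I-yy^T)A.\tag{13}$$

Then $\|x^*\|-g^Tx^*=\|Ax^*\|$ and $\nabla_x\psi(x^*,g)=Hx^*$. Hence $g\in U$ and

$$x(g)=x^*,\qquad a=A^Ty,\qquad\lambda=\|Ax^*\|.$$

In particular, $\rho^2$ is the Rayleigh quotient of $H$ at $x^*$. Moreover,

$$A=ya^T+B,\qquad Bv=0,\qquad B^Ty=0,\qquad\|Au\|^2=(a^Tu)^2+\|Bu_\perp\|^2.\tag{14}$$

We shall use Gordon's inequality [13] in the following form. Let a matrix $Z$, vectors $\zeta,h$ of the dimensions of its columns and rows, and a scalar $\xi$ have independent $N(0,1/m)$ entries. For any set $\mathcal S$ of pairs $(w,s)$ with $\|w\|=1$ and $s\in\mathbb R$,

$$\Pr\{\|Zw\|+\xi\ge s\text{ on }\mathcal S\}\ge\Pr\{\|\zeta\|-h^Tw\ge s\text{ on }\mathcal S\}.\tag{15}$$

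In the next lemma, the set of triples $(g,w,s)$ is assumed to be a projection of a Borel set, so that all events are Lebesgue measurable. This holds in both applications.

**LEMMA 4.** *Let $t>0$. For each $g\in U$, let $\mathcal S(g)$ be a set of pairs $(w,s)$ with $\|w\|=1$ and $w\perp v(g)$, and let $\mathcal S(g)$ be empty for $g\notin U$. Suppose that, for independent $g,h\sim N(0,I/m)$, w.h.p.*

$$1-h^Tw\ge s+t,\qquad\forall(w,s)\in\mathcal S(g).$$

*Then, w.h.p. over $A$, every solution of (4) with $Ax^*\ne0$ satisfies*

$$\|Bw\|\ge s,\qquad\forall(w,s)\in\mathcal S(g),$$

*where now $g$ and $B$ are given by (13).*

PROOF. Consider all triples $(g,y,B)$ with $g\in U$, $\|y\|=1$, $Bv(g)=0$ and $B^Ty=0$. Locally, we can write $B=YZV^T$, where the columns of $Y=Y(y)$ and $V=V(v)$ are smoothly chosen orthonormal bases of $y^\perp$ and $v^\perp$. Define a reference measure $Q$, of total mass at most one, as follows. Take $g\sim N(0,I/m)$ restricted to $U$, take $y$ uniform on the sphere, and take $Z$ as in Lemma 3, independently. This does not depend on the bases.

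Let $\mathcal E$ be the set of triples with $\|Bw\|<s$ for some $(w,s)\in\mathcal S(g)$. For fixed $(g,y)$, apply (15) with thresholds $s+t/2$, and then integrate. Since $\|\zeta\|\ge1-t/2$ and $\xi\le t/2$ w.h.p., the hypothesis gives $Q(\mathcal E)\le C\exp(-m/C)$.

By (14), every matrix for which the conclusion fails lies in the image of $\mathcal E$ under the locally Lipschitz map

$$(g,y,Z)\mapsto A=y(v(g)-g)^T+YZV^T.$$

We compute its Jacobian. Differentiating $Bv=0$ and $B^Ty=0$, we find that the three orthogonal components of $dA$ are

$$\begin{aligned}(dA)^Ty&=(E-I)\,dg-B^Tdy,\\ (I-yy^T)(dA)v&=-BE\,dg+\rho\,dy,\\ Y^T(dA)V&=dZ+(\text{terms in }dg,dy).\end{aligned}$$

Eliminating $dy$ by a Schur complement, we obtain the Jacobian

$$\rho^{m-1}|\det(I-E+\rho^{-1}B^TBE)|=\rho^{m-1}D.$$

The equality holds because $E$ and $B^T$ have their ranges in $v^\perp$.

Now $\|A\|_F^2=\|a\|^2+\|Z\|_F^2$ and $\|g\|^2=1-2\rho+\|a\|^2$. By the area formula, the probability of the image of $\mathcal E$ is therefore at most $\int_{\mathcal E}W\,dQ$, where

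$$W=\frac{2\pi^{m/2}}{\Gamma(m/2)}\Bigl(\frac m{2\pi}\Bigr)^{(m-1)/2}\exp\Bigl(\frac m2-m\rho\Bigr)\rho^{m-1}D.$$

Stirling's formula gives $W\le\sqrt2\exp(m(1-\rho))\rho^{m-1}D$. By (12) and the Cauchy–Schwarz inequality, the integral is at most $5m^{3/2}Q(\mathcal E)^{1/2}$, which is exponentially small. $\square$

The last lemma of this section controls the auxiliary solution at all scales. For independent $g,h\sim N(0,I/m)$, put

$$g_\theta=g\cos\theta+h\sin\theta,\qquad h_\theta=-g\sin\theta+h\cos\theta.$$

A subscript $\theta$ on any other quantity means that it is evaluated at $g_\theta$.

**LEMMA 5.** *Let $t\in(0,1)$. W.h.p. the following holds. If $g\in U$ and $\rho\ge1/\Lambda$, then $\|g\|^2+\|h\|^2\le3\Lambda$ and $|v^Th|\le t$, and for all $\theta\in[0,\pi/2]$ we have $g_\theta\in U$ and*

$$\begin{gathered}|r_\theta-r|+|\lambda_\theta-\lambda|\le tr\theta,\qquad v_\theta^Th_\theta\le v^Th+t\theta,\\ \|v_\theta-v\|\le\Bigl(1-\frac1{2\Lambda}+t\Bigr)\theta.\end{gathered}\tag{16}$$

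PROOF. Let $\varepsilon\in(0,1)$ be small. By Lemma 2(iii) and the area formula for $g\mapsto g+\varepsilon v(g)$,

$$\mathbb E\Bigl[1_U\det(I+\varepsilon J)\exp\bigl(-m\varepsilon(1-\rho)-m\varepsilon^2/2\bigr)\Bigr]\le1.$$

Use Markov's inequality, (11) and $\log(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$. Outside an event of probability $\exp(-m\varepsilon^2/2)$, every $g\in U$ satisfies

$$\operatorname{tr}J/m\le(1+\varepsilon)(1-\rho+\varepsilon)\le1-\rho+3\varepsilon.\tag{17}$$

Call $(g,h)$ *typical* if $g\notin U$, or if $x(\cdot)$ is differentiable at $g$ and

$$|v^Th|\le\varepsilon,\quad|h^T\nabla r|\le\varepsilon\|\nabla r\|,\quad|h^T\nabla\lambda|\le\varepsilon\|\nabla\lambda\|,\quad h_\perp^TJh_\perp\le1-\rho+4\varepsilon.$$

Condition on $g$. Gaussian tail bounds, (17) and Bernstein's inequality for quadratic forms, with $\|J\|\le1$, show that $(g,h)$ is typical w.h.p.

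The rotation $(g,h)\mapsto(g_\theta,h_\theta)$ preserves the Gaussian measure. For a measure-preserving flow, the maximal ergodic theorem [19] says that an event of probability $p$ occupies more than a fraction $\varepsilon$ of some time interval $[0,\theta]$ with probability at most $p/\varepsilon$. So w.h.p., for every $\theta>0$, the atypical times in $[0,\theta]$ have measure at most $\varepsilon\theta$. We may also assume that $(g,h)$ is typical and that $\|g\|^2+\|h\|^2\le3\Lambda$. By Fubini's theorem, we may assume that $x(\cdot)$ is differentiable at $g_\theta$ for almost all $\theta$ with $g_\theta\in U$.

Let $g\in U$ and $\rho\ge1/\Lambda$. Consider the largest initial subinterval of $[0,\pi/2]$ on which $g_\theta\in U$ and both $r_\theta/r$ and $\lambda_\theta/\lambda$ lie in $(1/2,2)$. By Lemma 2(ii), the derivatives of $x$, $r$ and $\lambda$ with respect to $g$ are bounded there by $Kr$, and $\|E_\theta\|\le K$. At typical times, $|\dot r_\theta|+|\dot\lambda_\theta|\le K\varepsilon r$. Integrating separately over typical and atypical times, we get

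$$|r_\theta-r|+|\lambda_\theta-\lambda|\le K\varepsilon r\theta,\qquad|\rho_\theta-\rho|\le K\varepsilon.$$

The path $x_\theta$ is Lipschitz and the graph of $T$ is closed, so the path of $g_\theta$ is still in $U$ at the end of the subinterval. Since $U$ is open, the subinterval is all of $[0,\pi/2]$ when $\varepsilon$ is small.

At a typical time, with subscripts omitted, $\dot v=Jh_\perp+(v^Th)Ev$. Using (10), $\dot h=-g$ and $v^Tg=1-\rho$, we obtain

$$\frac d{d\theta}(v^Th)=h^T\dot v-(1-\rho)\le K\varepsilon,$$

$$\|\dot v\|\le\sqrt{1-\rho+4\varepsilon}+K\varepsilon\le1-\frac1{2\Lambda}+K\sqrt\varepsilon.$$

At almost all other times, both quantities are at most $K$. Integration proves (16) once $\varepsilon$ is small enough in terms of $t$ and $\Lambda$. $\square$

## 4. ERROR BOUNDS AND THE RATE OF CONVERGENCE

We first prove the local error bound.

**THEOREM 1.** *There is a constant $C_0$, depending only on $\Lambda$, such that for each maximal monotone operator $T$ the following holds w.h.p. If $x^*$ solves (4) and $0<\|x^*\|\le\Lambda\|Ax^*\|$, then*

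$$\|x-x^*\|\le C_0\|Hx+\nu\|\tag{18}$$

*for all $x$ with $\|x-x^*\|\le\Lambda\|x^*\|$ and all $\nu\in T(x)$.*

PROOF. Let $0<t\le1/(2\Lambda)$ be small. For $g\in U$ with $\rho\ge1/\Lambda$, call a vector $u$ *flat* if $0<\|u\|\le\Lambda r$ and

$$\|\nu+\lambda a\|+|a^Tu|\le t^2\|u\|\quad\text{for some }\nu\in T(x(g)+u).$$

By (9), a flat vector satisfies

$$\|u\|\le2(1+\Lambda\|a\|)\|u_\perp\|.\tag{19}$$

Let $\mathcal S(g)$ consist of the pairs $(w,1/(4\Lambda))$ with $w=u_\perp/\|u_\perp\|$ and $u$ flat. For all other $g$, let it be empty.

We check the hypothesis of Lemma 4 on the event of Lemma 5. There $\|a\|\le K$, so a flat vector has $\|u\|\le K\|u_\perp\|$. Choose the angle according to the size of $u$:

$$\theta=t\|u_\perp\|/r\le\Lambda t,\qquad d=(v_\theta-v)/\theta.$$

By (16),

$$x(g)+u-x_\theta=u+O(t\|u_\perp\|).$$

Also $a_\theta-a=\theta(d-h)+O(\theta^2)$, $\|\nu+\lambda a\|\le Ktr\theta$ and $r\le\Lambda\lambda$. Hence

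$$\nu+\lambda_\theta a_\theta=(\nu+\lambda a)+(\lambda_\theta-\lambda)a_\theta+\lambda(a_\theta-a)=\lambda\theta\,(d-h+O(t)).$$

Since $-\lambda_\theta a_\theta\in T(x_\theta)$, the inner product of the last two displayed vectors is nonnegative. Thus

$$(d-h)^Tu\ge-Kt\|u_\perp\|.$$

Moreover, $|v^Th|\le t$ and $|v^Td|=\|v_\theta-v\|^2/(2\theta)\le Kt$. We may therefore replace $u$ by $u_\perp$, and get

$$h^Tw\le\|d\|+Kt\le1-\frac1{2\Lambda}+Kt.$$

Fix $t$, depending only on $\Lambda$, so small that $1-h^Tw\ge1/(4\Lambda)+t$.

Now apply Lemma 4, and assume also that $\|A\|\le\sqrt L$. For a solution $x^*$ as in the theorem, we have $\rho\ge1/\Lambda$ and $\|a\|\le\sqrt L$. By (14) and (19), there is $\mu>0$, depending only on $\Lambda$, such that

$$\|Au\|\ge\|Bu_\perp\|\ge\mu\|u\|\quad\text{for every flat }u.\tag{20}$$

Let $u=x-x^*$ with $0<\|u\|\le\Lambda r$, and suppose that $\|Hx+\nu\|\le\sigma^2\|u\|$ for some $\nu\in T(x)$ and $\sigma>0$. We have $Hx+\nu=Hu+(\nu+\lambda a)$, and $(\nu+\lambda a)^Tu\ge0$ by monotonicity. Consequently,

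$$|a^Tu|\le\|Au\|\le\sigma\|u\|,\qquad\|\nu+\lambda a\|\le(\sigma^2+\sigma\sqrt L)\|u\|.$$

If $\sigma$ is small enough in terms of $\Lambda$, then $u$ is flat and (20) is violated. This proves (18) with $C_0=\sigma^{-2}$. $\square$

For symmetric problems, the constant can be made explicit. Let $T=\partial\phi$, where $\phi$ is a closed proper convex function, and put $f(x)=\frac12\|Ax\|^2+\phi(x)$.

**THEOREM 2.** *Let $0<\kappa<1/2$. For each $\phi$, the following holds w.h.p. If $x^*$ minimizes $f$ and $0<\|x^*\|\le\Lambda\|Ax^*\|$, then*

$$f(x)-f(x^*)\ge\frac{\kappa^2}2\,\|Ax^*\|^2\sin^2\angle(x,x^*)\tag{21}$$

*for all $x\ne0$ with $\|x-x^*\|\le\|x^*\|$.*

PROOF. For $g\in U$, put

$$\mathcal V(g)=\min_x\{\psi(x,g)+\phi(x)\}=\tfrac12\lambda^2+\phi(x(g)).$$

Since the minimizer is continuous in $g$, we have $\nabla\mathcal V(g)=-\lambda rv$. For $g$ in (13), $\mathcal V(g)=f(x^*)$.

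Fix $g\in U$ with $\rho\ge1/\Lambda$. Let $x\ne0$ and $\|x-x(g)\|\le r$, and let $\theta\in[0,\pi/2)$ be the angle between $x$ and $v$. Then $\|x_\perp\|\le2r\sin\theta$. Put

$$Y_1=a^Tx,\qquad R=Y_1^2+2\phi(x)-2\mathcal V(g).$$

Since $-\lambda a\in\partial\phi(x(g))$,

$$R\ge(Y_1-\lambda)^2.\tag{22}$$

For $g$ and $B$ in (13), equation (14) gives $2(f(x)-f(x^*))=R+\|Bx_\perp\|^2$. So only the points with $R<\kappa^2\lambda^2\sin^2\theta$ need attention. For each of them, put $w=x_\perp/\|x_\perp\|$ and define $s>0$ by

$$R+s^2\|x_\perp\|^2=\kappa^2\lambda^2\sin^2\theta.\tag{23}$$

Let $\mathcal S(g)$ be the set of these pairs $(w,s)$, and let it be empty for all other $g$. By Lemma 4, it suffices to prove that $1-h^Tw\ge s+t$ on the event of Lemma 5, for a small $t$.

Put $b=v^Th$, so that $|b|\le t$. The derivative of $\mathcal V(g_\theta)$ is $-\lambda_\theta r_\theta v_\theta^Th_\theta$. Hence (16) gives

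$$\mathcal V(g_\theta)\ge\mathcal V(g)-\lambda rb\theta-Ktr^2\theta^2.\tag{24}$$

Define

$$Y_2=(1-h^Tw)_+\|x_\perp\|,\qquad N=Y_1\cos\theta+Y_2\sin\theta.$$

Substituting $g=v-a$ and $x=\|x\|(v\cos\theta+w\sin\theta)$, we find

$$\|x\|-g_\theta^Tx\le N-b(v^Tx)\sin\theta.$$

By (22), $|Y_1-\lambda|\le\lambda\theta$. Together with (9) for $u=x-x(g)$, this gives $|N-\lambda|+|v^Tx-r|\le Kr\theta$. Therefore

$$\psi(x,g_\theta)\le\tfrac12N^2-\lambda rb\theta+Ktr^2\theta^2.$$

Combine this with (24) and $\psi(x,g_\theta)+\phi(x)\ge\mathcal V(g_\theta)$. The terms linear in $\theta$ cancel. With $\Delta=(R+Y_2^2)^{1/2}$, we obtain

$$\Delta^2\ge Y_1^2+Y_2^2-N^2-Ktr^2\theta^2=(Y_1\sin\theta-Y_2\cos\theta)^2-Ktr^2\theta^2.$$

On the other hand, (22) and the Cauchy–Schwarz inequality give

$$\Delta\ge|(Y_1-\lambda)\sin\theta-Y_2\cos\theta|.$$

The two linear expressions differ by $\lambda\sin\theta$, and $r\theta\le K\lambda\sin\theta$. Thus

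$$\Delta\ge\bigl(\tfrac12-K\sqrt t\bigr)\lambda\sin\theta.$$

If $1-h^Tw<s+t$, then (23) gives

$$\Delta\le\kappa\lambda\sin\theta+t\|x_\perp\|\le(\kappa+Kt)\lambda\sin\theta.$$

This is impossible when $t$ is small in terms of $\kappa$ and $\Lambda$. $\square$

REMARK 2. No $\kappa>1/2$ is valid for all $\Lambda$. Take $\phi(x)=c^Tx$ with $c\ne0$, and let $n/m\to1-\rho$ with $0<\rho<1$. By the Marchenko–Pastur law, $\|Ax^*\|/\|x^*\|\to\rho$, and there is a unit vector $w\perp x^*$ with $\|Aw\|\le1-\sqrt{1-\rho}+o(1)$. Small displacements along $w$ force $\kappa\le1/(1+\sqrt{1-\rho})$, which tends to $1/2$ as $\rho\to0$.

REMARK 3. Take $\kappa=4/9$, and put $u=x-x^*$ and $\Delta^2=2(f(x)-f(x^*))$. Then (21) gives $\|u_\perp\|\le9\Delta/(2\rho)$. Also $\|Au\|\le\Delta$, so $\rho|v^Tu|\le\Delta+\|A\|\|u_\perp\|$. Since $\rho\le\|A\|$, it follows that

$$f(x)-f(x^*)\ge\frac1{200\|H\|}\Bigl(\frac{x^{*T}Hx^*}{\|x^*\|^2}\Bigr)^2\|x-x^*\|^2$$

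on the ball of Theorem 2. Thus a single Rayleigh quotient takes the place of the smallest eigenvalue.

We can now prove the global result.

**THEOREM 3.** *Let $\eta\in(0,1)$, and let $\mathcal C$ be a closed convex cone with $\delta(\mathcal C)\le(1-\eta)m$. There is a constant $C_0$, depending only on $\eta$ and $\Lambda$, with the following properties.*

*(i) For each maximal monotone $T$ with domain in $\mathcal C$, w.h.p. (4) has a unique solution, and (18) holds for all $x$ and all $\nu\in T(x)$.*

*(ii) For each nonempty closed convex set $\Omega\subset\mathcal C$ and each $c$, w.h.p. both conclusions of Lemma 1 hold for all starting points. In particular, the method of Section 2 reduces the distance to the solution by a factor $\epsilon$ within*

$$C_1\bigl(1+k_{\max}+|\log\beta_0|+\log(1/\epsilon)\bigr)$$

*iterations, where $C_1$ depends only on $\eta$, $\Lambda$ and $\gamma$.*

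*If $m=n$ and $\mathcal C$ is self-dual, then $C_0$ is an absolute constant and $C_1$ depends only on $\gamma$.*

PROOF. For unit vectors $w\in\mathcal C$, we have $h^Tw\le\|P_{\mathcal C}[h]\|$. The right side is 1-Lipschitz in $h$, and its mean is at most $\sqrt{1-\eta}\le1-\eta/2$. By Gaussian concentration and (15), w.h.p.

$$\|Ax\|\ge(\eta/3)\|x\|,\qquad\forall x\in\mathcal C.\tag{25}$$

Assume this and $\|H\|\le L$. Monotonicity and (25) imply that $\|Hx+\nu\|\to\infty$ as $\|x\|\to\infty$ with $\nu\in T(x)$. Hence the maximal monotone operator $H+T$ has a zero $x^*$.

Put $\Lambda'=\max\{\Lambda,\,2+6\sqrt L/\eta\}$. Let $\nu\in T(x)$ and $u=x-x^*$. If $\|u\|\ge\Lambda'\|x^*\|$, then

$$\|Au\|\ge\frac\eta3(\|u\|-\|x^*\|)-\sqrt L\|x^*\|\ge\frac\eta6\|u\|.$$

Since $(Hx+\nu)^Tu\ge\|Au\|^2$, inequality (18) holds with the constant $36/\eta^2$. Otherwise $x^*\ne0$, and (25) gives $\|x^*\|\le\Lambda'\|Ax^*\|$. Then Theorem 1 applies with $\Lambda'$ in place of $\Lambda$. This proves the global bound, which implies uniqueness.

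Part (ii) follows from (i) with $T=c+N_\Omega$ and Lemma 1. For the last assertion, take $\eta=1/2$ and $\Lambda=1$. $\square$

REMARK 4. The threshold $\delta(\mathcal C)=m$ in (i) cannot be raised. If $\delta(\mathcal C)\ge(1+\eta)m$, then $\mathcal C\cap\ker A$ contains a ray with probability tending to one [12]. For $\Omega=\mathcal C$ and $c=0$, every point of this ray is a solution, so (18) fails.

REMARK 5. Part (i) does not need symmetry or linearity. Let $F(x)=Hx+F_0(x)$, where $F_0$ is monotone, $L_0$-Lipschitz and independent of $A$, and take $T=F_0+N_\Omega$ with $\Omega\subset\mathcal C$. This includes the Gaussian version of the nonsymmetric Harker–Pang problems. Put $\beta=1/(2L+2L_0)$ and $e=x-P_\Omega[x-\beta F(x)]$. As in Lemma 1,

$$\|x-x^*\|\le\bigl(1+3C_0(L+L_0)\bigr)\|e\|.$$

An extragradient step decreases $\|x-x^*\|^2$ by at least $\frac34\|e\|^2$, so that method also converges at a dimension-free linear rate.

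REMARK 6. Consider minimizing $\|Ax-b\|$ over $\Omega$, where $b=Ax^\natural+\sigma\xi$, the point $x^\natural\in\Omega$ is fixed, and $\xi\sim N(0,I/m)$ is independent of $A$. Let $\mathcal C$ be the tangent cone of $\Omega$ at $x^\natural$, and suppose that $\delta(\mathcal C)+1\le(1-\eta)m$. Apply Theorem 3(i) to the matrix $[A,\xi]$ and the set $(\Omega-x^\natural)\times\{-\sigma\}\subset\mathcal C\times\mathbb R$. This gives (7) with $c=-A^Tb$, uniformly in $\sigma$. Thus, for bounded $n/m$ and any such convex constraint, dimension-free linear convergence holds to the exact minimizer, and not only to the noise level as in [8,9].

## 5. CONCLUDING REMARKS

We have shown that, for a Gaussian matrix of bounded aspect ratio, any independently chosen closed convex constraint lying in a cone of statistical dimension at most $(1-\eta)m$ makes problem (1) well conditioned with high probability. Neither polyhedrality nor strict complementarity is assumed. With rule (5) and the least admissible $k_{\max}$, the iteration bound of the PC method is independent of the dimension and logarithmic in the initial parameter. These correspond to the two properties reported by Liao and Wang.

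Their experiments used uniformly distributed entries, which our theorems do not cover, since Lemma 4 relies on the Gaussian density. The constants in Theorems 1 and 3 have also not been optimized and do not predict the observed iteration counts.

## REFERENCES

1. B.S. He, Solving a class of linear projection equations, *Numer. Math.* **68**, 71–80, (1994).
2. L.-Z. Liao and S. Wang, A self-adaptive projection and contraction method for monotone symmetric linear variational inequalities, *Computers Math. Applic.* **43**, 41–48, (2002).
3. P.T. Harker and J.-S. Pang, A damped-Newton method for the linear complementarity problem, *Lectures in Appl. Math.* **26**, 265–284, (1990).
4. A. Edelman, Eigenvalues and condition numbers of random matrices, *SIAM J. Matrix Anal. Appl.* **9**, 543–560, (1988).
5. Z.-Q. Luo and P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, *SIAM J. Optim.* **2**, 43–54, (1992).
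6. P. Tseng, On linear convergence of iterative methods for the variational inequality problem, *J. Comput. Appl. Math.* **60**, 237–252, (1995).
7. J. Bolte, A. Daniilidis and A.S. Lewis, Generic optimality conditions for semialgebraic convex programs, *Math. Oper. Res.* **36**, 55–70, (2011).
8. A. Agarwal, S. Negahban and M.J. Wainwright, Fast global convergence of gradient methods for high-dimensional statistical recovery, *Ann. Statist.* **40**, 2452–2482, (2012).
9. S. Oymak, B. Recht and M. Soltanolkotabi, Sharp time–data tradeoffs for linear inverse problems, *IEEE Trans. Inform. Theory* **64**, 4129–4158, (2018).
10. M. Bayati and A. Montanari, The LASSO risk for Gaussian matrices, *IEEE Trans. Inform. Theory* **58**, 1997–2017, (2012).
11. M. Celentano, A. Montanari and Y. Wei, The Lasso with general Gaussian designs with applications to hypothesis testing, *Ann. Statist.* **51**, 2194–2220, (2023).
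12. D. Amelunxen, M. Lotz, M.B. McCoy and J.A. Tropp, Living on the edge: Phase transitions in convex programs with random data, *Inf. Inference* **3**, 224–294, (2014).
13. Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *Lecture Notes in Math.* **1317**, 84–106, (1988).
14. M. Stojnic, A framework to characterize performance of LASSO algorithms, arXiv:1303.7291, (2013).
15. C. Thrampoulidis, S. Oymak and B. Hassibi, Regularized linear regression: A precise analysis of the estimation error, In *Proc. 28th Conference on Learning Theory*, pp. 1683–1709, (2015).
16. M. Celentano, Z. Fan and S. Mei, Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization, *Ann. Statist.* **51**, 519–546, (2023).
17. P.C. Bellec and C.-H. Zhang, Debiasing convex regularized estimators and interval estimation in linear models, *Ann. Statist.* **51**, 391–436, (2023).
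18. H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Second edition, Springer, (2017).
19. U. Krengel, *Ergodic Theorems*, de Gruyter, Berlin, (1985).
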